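# The Exact Complexity of Geometric Clustering to Minimize the Sum of Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min-size $k$-clustering*, $n$ points of $\mathbb R^d$ are covered by at most $k$ balls, and a ball of radius $r$ costs $r^\alpha$ plus a fixed cost of its center. We determine how the complexity of finding an optimal solution depends on $\alpha$. For constants $d\ge2$ and $\alpha>1$, let $\beta=\min\{\alpha,d\}$. We give an exact algorithm whose running time is both $n^{O(k^{1-1/\beta})}$ and $2^{O(n^{1-1/\beta})}$, and we prove that both exponents are optimal under the Exponential Time Hypothesis. The algorithm rests on a Structure Lemma for optimal solutions that had been believed to fail for $\alpha>1$. In general metric spaces of polynomial aspect ratio, the optimal exponent is $n^{1-1/\alpha}\log n$.

## 1 Introduction

The difficulty of a geometric clustering problem is usually governed by the dimension of the space. Euclidean $k$-center, for example, can be solved in time $n^{O(k^{1-1/d})}$ [1]. This paper concerns a problem in which the objective function takes over the role of the dimension.

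Min-size $k$-clustering was defined by Bilò, Caragiannis, Kaklamanis and Kanellopoulos [11]. An instance $(X,F,d,\alpha)$ consists of a set $X$ of $n$ rational points in $\mathbb R^d$ with fixed costs $F_c\in[0,\infty]$, not all infinite, and comes with an integer $k\le n$. A closed ball $B(c,r)$ with $c\in X$ costs $r^\alpha+F_c$. The goal is a cheapest cover of $X$ by at most $k$ balls. When the balls are the ranges of base stations, $\alpha$ is the exponent of signal attenuation.

The problem has a polynomial time approximation scheme for all constants $d$ and $\alpha$ [11]; see also [18]. For $\alpha=1$ and zero fixed costs, Gibson et al. [14] solve it exactly in polynomial time, using separators that cut a constant number of optimal balls. In the plane it is NP-hard for $\alpha>1$ with fixed costs in $\{0,\infty\}$ [2], and for $\alpha\ge2$ with zero fixed costs [11]. Exhaustive search takes time $n^{O(k)}$, which is optimal in doubling metrics [6]. Voronoi separators give time $n^{O(\sqrt k)}$ for covering problems with disks [19], but we know of no subexponential algorithm for our problem when $d\ge3$ and $\alpha>1$. The similar problem of weighted domination in unit ball graphs in $\mathbb R^3$ has none under the Exponential Time Hypothesis (ETH) [10].

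We ask what happens between the easy case $\alpha=1$ and the $k$-center problem, which is the limit as $\alpha\to\infty$. Does the complexity jump as soon as $\alpha$ exceeds 1, or does it grow with $\alpha$? We show that it grows continuously until $\alpha$ reaches $d$, and then stops. With $\beta=\min\{\alpha,d\}$, we solve the problem exactly in time

$$(2n/k)^{O(k^{1-1/\beta})},$$

for arbitrary fixed costs and arbitrary aspect ratio. Under ETH [16], we exclude the running times $2^{o(n^{1-1/\beta})}$ and $f(k)\,n^{o(k^{1-1/\beta})}$, the latter even for zero fixed costs. Thus the sum of squared radii has complexity $2^{\Theta(\sqrt n)}$ in every fixed dimension $d\ge2$, while $\alpha=3/2$ gives $2^{\Theta(n^{1/3})}$.

The main geometric ingredient is the *Structure Lemma*, which says that only a constant number of optimal balls can meet a region no larger than they are. It is known for $\alpha=1$ [11,18]. In [11] it is asserted, without proof, to be false for $\alpha>1$, and a version for approximate solutions is used instead. We prove that it holds for every constant $\alpha$.

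Several of our tools come from earlier work. Bounding the number of balls of a given size by comparison with one large ball is an idea of Bandyapadhyay and Varadarajan [4], and $\min\{\alpha,d\}$ appears in the running time of an approximation scheme of Banerjee et al. [5]. Our separator is a random sphere, as in [15,23], and we count the points near it at every scale, as de Berg et al. [8] do for TSP. Bai et al. [3] recently combined sphere separators with a polynomial bound on the overlap of optimal $k$-means clusters. Fractional exponents also occur for inputs that are assumed to have low fractal dimension [21,22]. Here the input is arbitrary, and it is the optimal solution that has low dimension.

Throughout, $d\ge2$ and $\alpha>1$ are constants, hidden constants depend only on them, and logarithms are binary. As in [14], we assume that sums of costs can be compared exactly. This is automatic when $\alpha$ is an even integer. For other rational $\alpha$, rounding the costs gives additive error $2^{-b}$ with an overhead polynomial in $b$ and the input length. Our lower bounds hold even for additive error $1/\mathrm{poly}(n)$.

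Section 2 proves the lower bounds. Section 3 gives the algorithm, and Section 4 proves the Structure Lemmas that it needs. Section 5 treats unrestricted centers and general metrics.

## 2 Complexity Results

In this section $\alpha$ is rational. Both reductions take a hard instance drawn on a grid and stretch it until large balls become useless. The next lemma says how much stretching is needed.

**Lemma 1.** *For every constant $C$ there is a constant $C'$ with the following property. Let $U$ be a set of $v$ points of $s\mathbb Z^d$, where $s\ge C'v^{(1-\beta/d)/(\alpha-1)}$. If $r\ge s/4$ and a ball of radius $r+s$ contains $\nu$ points of $U$, then $Cs\nu\le r^\alpha/2$.*

*Proof.* We have $\nu\le\min\{v,(14r/s)^d\}\le v^{1-\beta/d}(14r/s)^\beta\le v^{1-\beta/d}(14r/s)^\alpha$. Hence $s\nu\le14^\alpha (C')^{1-\alpha}r^\alpha$. □

We always take $s$ within a constant factor of this bound. Checking the cases $\beta=\alpha$ and $\beta=d$ then gives

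$$(sv)^{1-1/\beta}=O(v^{1-1/d}).\tag{1}$$

**Theorem 1.** *Unless ETH fails, min-size $k$-clustering for instances $(X,F,d,\alpha)$ cannot be solved in time $2^{o(n^{1-1/\beta})}$, even if $k=n$ and all fixed costs are in $\{0,\infty\}$.*

*Proof.* The *augmented grid* has vertex set $\mathbb Z^d$ and edges $\{x,x+e_i\}$ and $\{x,x+e_1+e_2\}$. Under ETH, vertex cover on its $v$-vertex induced subgraphs has no $2^{o(v^{1-1/d})}$ algorithm [9]. Let $G$ be such a graph.

We first redraw $G$. Replace each vertex $x$ by a path on the seven points $(8x_1-4x_2+i,x_2,\dots,x_d)$, $0\le i\le6$. Replace each edge by an axis-parallel edge between points of even index $i$, as follows.

- For $\{x,x+e_1\}$, join the facing ends of the two paths.
- For $\{x,x+e_j\}$ with $j\ge3$, join the points of index 0.
- For $\{x,x+e_2\}$ and $\{x,x+e_1+e_2\}$, the paths have two even first coordinates in common. Use the one congruent to $2x_2$ modulo 4.

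In the resulting graph $H$, edges have length 1 or 2 and meet only at endpoints, and no vertex has edges in both directions $\pm e_2$. A vertex cover uses at least three vertices of each path. It uses at least four if it contains one of even index, and then it may as well use the four of even index. So the vertex cover numbers satisfy $\mathrm{vc}(H)=\mathrm{vc}(G)+3v$.

Fix an even integer $\rho$ with $\rho^{\alpha-1}\ge14d$, and a rational $\rho'\in[\rho-1,\rho)$ with $h=\rho^\alpha-(\rho')^\alpha\le1$. Let $s>\max\{4\rho,\rho^\alpha\}$ be a multiple of 4 that satisfies Lemma 1 for $7v$ points and $C=2d+1$. Scale $H$ by $s$ and call its vertices *hubs*.

Give each hub an *anchor* at distance $\rho'$, in an unused direction $\pm e_2$. On an edge $e$ of length $\ell$, place points at distances $\rho,\rho+1,\dots,\ell-\rho$ from one end. Those at even distances are *clients* and the others are *relays*. The edge has $2t_e+1$ clients, where $t_e=(\ell-2\rho)/4$. Hubs and relays have fixed cost 0, so they cover themselves for free. Anchors and clients have fixed cost $\infty$.

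Call a ball *standard* if it has radius $\rho$ or $\rho'$ around a hub, or radius 1 around a relay. We claim that the anchors and clients in any ball $B(c,r)$ of finite cost can be covered by standard balls of total cost at most $r^\alpha$.

Suppose that $r\ge s/4$. The anchor of a hub and the clients on its edges can be covered at cost at most $(2d+1)s$. Do this for every hub in $B(c,r+s)$ and apply Lemma 1.

If $r<s/4$, the ball contains at most one anchor and meets at most $2d$ edges. There are three cases.

- *$c$ is a hub.* The claim is clear for $r<\rho$. Otherwise use $B(c,\rho)$ and one unit ball for each further client. There are at most $d(r-\rho)\le r^\alpha-\rho^\alpha$ of these.
- *$c$ is a relay and $r<1.4\rho$.* Anchors and clients of other edges are at distance at least $\sqrt2\rho$ from $c$. The clients in the ball are thus consecutive on one edge, and $\lfloor(r+1)/2\rfloor\le r^\alpha$ unit balls cover them.
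- *$c$ is a relay and $r\ge1.4\rho$.* There are at most $2d(r+1)\le4dr$ clients in the ball. The cost is at most $\rho^\alpha+4dr\le\frac57r^\alpha+\frac27r^\alpha$.

So it suffices to consider standard balls. Every hub must cover its own anchor. Let $S$ be the set of hubs with radius $\rho$. An edge $e$ needs $t_e$ unit balls if it has an end in $S$, and $t_e+1$ otherwise. Since $0<h\le1$, the optimal cost is

$$7v(\rho')^\alpha+\sum_e t_e+h\cdot\mathrm{vc}(H).$$

The instance has $n=O(sv)$ points, and (1) completes the proof. □

With zero fixed costs, every point can be a center and anchors no longer work. Instead we choose the hub radius so that hubs and unit balls cover length at the same marginal price. We first analyze a continuous version of the construction.

Let $\rho=d^{1/(\alpha-1)}$ and $m\ge2$. Choose an even $L\ge2$ such that $s=2\rho+2L$ satisfies Lemma 1 for $m^d$ points and $C=\alpha d$. The *hubs* are now the points of $s\cdot\{1,\dots,m\}^d$. On each axis-parallel line through a hub, take the segment that extends $\rho+2L$ beyond the first and last hubs. Let $\Gamma$ be the union of these segments.

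Deleting the open balls of radius $\rho$ around the hubs leaves $W$ segments of length $2L$, called *wires*. The *standard cover* of $\Gamma$ has a ball of radius $\rho$ at each hub and $L$ unit balls along each wire. Its size and cost are

$$k=m^d+WL,\qquad K=m^d\rho^\alpha+WL.$$

The length of $\Gamma$ is $|\Gamma|=2d\rho m^d+2WL=2K$. Put $\phi(r)=r^\alpha-\alpha r+\alpha-1$. Then $\phi(r)=\Omega(\min\{1,(r-1)^2\})$ for $r\ge0$, and $\phi(r)=O((r-1)^2)$ near 1. We use the identities

$$r^\alpha=\tfrac\alpha2\cdot2r-(\alpha-1)+\phi(r)=\tfrac\alpha2\cdot2dr-(\alpha-1)\rho^\alpha+\rho^\alpha\phi(r/\rho).\tag{2}$$

**Lemma 2.** *Let $\eta>0$, with $L\sqrt\eta$ below a sufficiently small constant. Suppose that at most $k$ balls with centers on $\Gamma$ cover $\Gamma$ and satisfy $\sum r^\alpha\le K+\eta$. Then they can be matched bijectively with the balls of the standard cover so that matched centers and radii differ by $O(L\sqrt\eta)$.*

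*Proof.* Add balls of radius 0 until there are exactly $k$. Call a ball $B$ *large* if $r\ge s/4$, and *small* otherwise. Every point of $\Gamma$ is within distance $s$ of a hub on its line. Hence Lemma 1 gives $r^\alpha\ge\frac\alpha2|B\cap\Gamma|+\frac12$ for a large ball.

Assign each small ball to a line of $\Gamma$ through its center, and call its diameter on that line its *chord*. A small ball that contains no hub meets $\Gamma$ only in its chord. One that contains a hub $u$ also meets the other $d-1$ lines through $u$, in intervals centered at $u$ of half-length $b=(r^2-|c-u|^2)^{1/2}$. Among the small balls containing $u$, if there are any, choose one with the largest $b$ as the *leader* of $u$.

We claim that the small balls containing $u$ cover length at most $2r+2(d-1)b$, where $r,b$ belong to the leader, plus the total length of the other chords. The leader and these chords can miss only part of one interval. It is the longest interval cut on the leader's line by a ball $B'$ of another line, and has half-length $b'\le b$. The leader covers at least half of it, so length at most $b'$ is missed. But the chord of $B'$ overlaps the leader in length at least $b'$, and this overlap was counted twice. The claim follows.

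Call the small balls that are not leaders *ordinary*. We have shown that

$$2K\le\sum_{\rm large}|B\cap\Gamma|+\sum_{\rm leaders}\bigl(2dr-2(d-1)(r-b)\bigr)+\sum_{\rm ordinary}2r.$$

Suppose that there are $p$ large balls and $q$ hubs without a leader. Then (2) gives

$$\eta\ \ge\ \frac p2+(\alpha-1)(\rho^\alpha-1)q+\sum_{\rm leaders}\bigl(\rho^\alpha\phi(r/\rho)+\alpha(d-1)(r-b)\bigr)+\sum_{\rm ordinary}\phi(r).$$

All terms are nonnegative, so $p=q=0$. For some $\zeta=O(\sqrt\eta)$, ordinary radii are within $\zeta$ of 1 and leader radii are within $\zeta$ of $\rho$. In particular, no balls were added. Since $|c-u|^2=(r-b)(r+b)$, we may also assume that each leader is centered within $\zeta$ of its hub.

The $WL$ ordinary balls must therefore cover every wire, except for length $2\zeta$ at each end. Their radii are less than $\rho$, so each meets at most one wire, and that wire lies on its own line. As $L\zeta$ is small, each wire needs at least $L$ of them, and hence gets exactly $L$. These are $L$ intervals of length $2\pm2\zeta$ covering $[2\zeta,2L-2\zeta]$, so the $j$-th has its center at $2j-1\pm O(L\zeta)$. □

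**Theorem 2.** *Unless ETH fails, min-size $k$-clustering for instances $(X,F,d,\alpha)$ cannot be solved in time $f(k)\,n^{o(k^{1-1/\beta})}$ for any computable $f$, even if all fixed costs are zero.*

*Proof.* We reduce from binary constraint satisfaction on the grid $\{1,\dots,m\}^d$. Each vertex takes a value in $\{1,\dots,N\}$, and each grid edge has a nonempty list of allowed pairs. Under ETH this has no $f(m)N^{o(m^{d-1})}$ algorithm [20].

*Construction.* Identify the vertices with the hubs of $\Gamma$. Let $\chi(u)\in\{0,\dots,2^d-1\}$ be the number whose binary digits are the parities of the coordinates of the vertex $u$. The *code* of the value $i$ at $u$ is $iN^{\chi(u)}$, which is at most $M=N^{2^d}$.

For a wire between hubs $u$ and $v$, let $A$ contain the sum of the two codes of each allowed pair. For a wire incident with a single hub $u$, let $A$ be the set of codes at $u$. Direct every wire away from an incident hub.

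Let $\varepsilon$ be a sufficiently small inverse polynomial in $kM$, and put $\eta=\varepsilon/7$ and $g=\varepsilon^{1/3}$. Each center $z$ of the standard cover receives a set of *candidates*. If $z$ is the first center on its wire, these are the translates of $z$ along the wire by $\varepsilon a/2$, for $a\in A$. Otherwise $z$ is its only candidate.

Let $\Gamma'$ be $\Gamma$ without the open $g$-neighborhoods of the standard centers. The set $X$ consists of the candidates and an $\varepsilon^2$-dense subset of $\Gamma'$ of polynomial size. We show that the optimal cost is at most $K+\eta$ if the constraints are satisfiable, and exceeds $K+2\eta$ otherwise.

For a family with one ball at each hub and $WL$ other balls, put $E=\sum_{\rm hubs}2dr+\sum_{\rm others}2r-|\Gamma|$. By (2), its cost is

$$K+\frac\alpha2E+\sum_{\rm hubs}\rho^\alpha\phi(r/\rho)+\sum_{\rm others}\phi(r).\tag{3}$$

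*From an assignment to a cover.* Let $x_u$ be the codes of a satisfying assignment, and give hub $u$ the radius $\rho+\varepsilon x_u$. Consider a wire directed from $u$ to $v$, with $x_v=0$ if it has no second hub. Its first ball uses the candidate $a=x_u+x_v$ and has radius $1+\varepsilon(x_v-x_u)/2$. For $2\le j\le L$, its $j$-th ball has radius $1-(-1)^j\varepsilon x_v$.

Since $L$ is even, these balls tile every segment of $\Gamma$. So $E=0$, and the cost is $K+O(k\varepsilon^2M^2)\le K+\eta$.

*From a cover to an assignment.* Take a cover of $X$ by at most $k$ balls, of cost at most $K+2\eta$. Increasing all radii by $\delta\le1$ adds $O(K\delta)$ to its cost. For $\delta=2g$ we obtain a cover of $\Gamma$, which by Lemma 2 is within $O(L\sqrt{Kg})\le1/10$ of the standard cover. Hence the original balls already contain the $g$-neighborhoods of all standard centers.

It follows that $\delta=\varepsilon^2$ also gives a cover of $\Gamma$, now of cost at most $K+3\eta$. We work with this cover. By Lemma 2 again, its centers are within $O(L\sqrt\varepsilon)<g$ of the standard centers. So it uses exactly one candidate of each standard center.

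Along each line, consecutive balls touch or overlap. The quantity $E$ is the sum of these overlaps and of the overhangs at the ends of the segments. By (3), $E\le6\eta<\varepsilon$.

Write the radius at hub $u$ as $\rho+\varepsilon x_u$ with $x_u$ real, and let $a_{uv}\in A$ be the choice made on the wire $uv$. In the alternating sum of the $L+1$ overlaps along this wire, the radii of the wire's own balls cancel, leaving $\varepsilon(x_u+x_v-a_{uv})$. Thus every unit square $u_1u_2u_3u_4$ of the grid satisfies

$$|a_{u_1u_2}-a_{u_2u_3}+a_{u_3u_4}-a_{u_4u_1}|\le E/\varepsilon<1.$$

The left side is an integer, so it is zero.

Each $a_{uv}$ encodes an allowed pair, and so proposes values for $u$ and $v$. The alternating sum around the square equals $\sum_j\pm\Delta_jN^{\chi(u_j)}$, where $\Delta_j$ is the difference between the two values proposed for $u_j$. The four exponents are distinct and $|\Delta_j|<N$, so every $\Delta_j$ is zero. Two perpendicular edges at a vertex share a square, and two collinear ones are both perpendicular to a third. Hence all edges at a vertex propose the same value, and these values satisfy the constraints.

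Finally, move each point by at most $\varepsilon^2$ to make it rational. This changes the optimum by $O(K\varepsilon^2)\le\eta/4$, so the gap remains. We have $n=\mathrm{poly}(m,N)$ and $k=O(sm^d)$, and (1) gives $k^{1-1/\beta}=O(m^{d-1})$. □

The reduction takes polynomial time. It therefore also extends the NP-hardness result of [11] for zero fixed costs from $\alpha\ge2$ to every rational $\alpha>1$.

## 3 The Algorithm

Like the algorithm of [14], ours guesses a separator and the optimal balls that it cuts, and then recurses on both sides. A subproblem $(Y,j)$ asks for a cheapest cover of $Y\subseteq X$ by at most $j$ balls centered in $X$. An optimal cover with as few balls as possible is called *reduced*.

Every ball of a reduced cover has a *witness*: a point of $Y$ on its boundary that lies in no other ball of the cover. Otherwise the ball could be shrunk or deleted. Fix one witness for each ball, and note that both the centers and the witnesses are distinct. For $P,Q\subseteq X$ with $|P|=|Q|$, define

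$$\mathcal B(P,Q)=\{B(c,\mathrm{dist}(c,Q)):c\in P\}.$$

A ball contains no witness but its own. Hence a subfamily of a reduced cover with centers $P$ and witnesses $Q$ is exactly $\mathcal B(P,Q)$. We can therefore guess two sets without guessing a matching between them, which saves a logarithmic factor in the exponent.

Let $D=2\cdot5^d$ and $\theta=1-1/D$. A *candidate sphere* is specified by a center $o\in X$, a distance $R>0$ from $o$ to a point of $X$, and a radius $t\in\{R(1+a/n):a=1,\dots,n\}$. Given such a sphere and an integer $m$ with $D<m\le n$, put $J=\lceil(\log m)/\beta\rceil$. For $0\le i\le J$ put

$$w_i=2^{-i}R,\qquad\lambda_i=C(J-i+1)^2,\qquad q_i=\lambda_i2^{(\beta-1)i},$$

where $C$ is a sufficiently large constant. Let $Z_0=X$. For $i\ge1$, let $Z_i$ consist of the points of $X$ within distance $2w_i$ of the sphere.

The sphere is *$m$-thin* if $|Z_i|\le\lambda_i2^{-i}n$ for all $i$. A set is *admissible* if it is a union of sets $S_i\subseteq Z_i$ with $|S_i|\le q_i$. The algorithm calls $\mathrm{Cover}(X,k)$, shown in Figure 1.

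```
Cover(Y, j):
  best ← a cheapest cover of Y by at most min{j, D} balls
         (found exhaustively; cost ∞ if there is none)
  for m = D+1, ..., j and each m-thin candidate sphere do
    for all admissible P, Q with |P| = |Q| do
      Y' ← the points of Y not covered by B(P,Q)
      Y1 ← the points of Y' inside the sphere;  Y2 ← Y' \ Y1
      for all 0 ≤ j1, j2 ≤ θj with |P| + j1 + j2 ≤ j do
        T ← B(P,Q) ∪ Cover(Y1, j1) ∪ Cover(Y2, j2)
        if T is cheaper than best then best ← T
  return best
```

**Fig. 1.** The exact algorithm

The analysis uses one fact from Section 4, namely Lemma 6. It states that in an optimal cover, $O((R/w)^\beta)$ balls of radius at least $w$ meet any given ball of radius $R\ge w$.

**Lemma 3.** *For every reduced cover with $m>D$ balls, there is an $m$-thin candidate sphere with the following properties. At most $\theta m$ balls lie strictly on each side of it, and the balls that meet it form a family $\mathcal B(P,Q)$ with $P$ and $Q$ admissible.*

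*Proof.* Choose a center $o$ of the cover and a radius $R$ such that $B(o,R)$ contains at least $m/D$ centers, with $R$ as small as possible over all choices of $o$. Then $R>0$.

Take a maximal set of centers in $B(o,2R)$ with pairwise distances at least $R$. It has at most $5^d$ elements. The open balls of radius $R$ around them contain all centers in $B(o,2R)$, and by minimality each contains fewer than $m/D$. So $B(o,2R)$ contains at most $m/2$ centers, and every $t\in[R,2R]$ gives the required balance.

Only balls that meet $B(o,2R)$ can meet the sphere. Divide them into classes by radius. Class 0 has $r>w_1$, class $i$ has $w_{i+1}<r\le w_i$ for $0<i<J$, and class $J$ has $r\le w_J$. Class $i$ has $O(2^{\beta i})$ members. For $i<J$ this is Lemma 6, and for $i=J$ it holds because $m\le2^{\beta J}$.

Choose $t$ uniformly among its $n$ values. Since $2^J\le2n$, a given point lies in $Z_i$ with probability $O(2^{-i})$. If a ball of class $i$ meets the sphere, then its center and its witness lie in $Z_i$. So the expected size of $Z_i$ is $O(2^{-i}n)$, and the expected number of balls of class $i$ meeting the sphere is $O(2^{(\beta-1)i})$.

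By Markov's inequality, these quantities exceed $\lambda_i2^{-i}n$ and $q_i$, respectively, with probability $O(1/\lambda_i)$. As $\sum_i1/\lambda_i<2/C$, some $t$ satisfies all the bounds. □

Let $\gamma=1-1/\beta$ and $\Lambda(x)=x^\gamma\log(2n/x)$ for $1\le x\le n$.

**Lemma 4.** *An $m$-thin sphere has $2^{O(\Lambda(m))}$ choices of $(S_0,\dots,S_J)$, and hence at most that many admissible sets.*

*Proof.* A set of size $z$ has at most $(e(1+z/q))^q$ subsets of size at most $q$. Writing $h=J-i$, we have

$$q_i=O\bigl((h+1)^22^{-(\beta-1)h}m^\gamma\bigr),\qquad |Z_i|/q_i\le2^{-\beta i}n\le2^{\beta h}n/m.$$

The logarithm of the number of choices is therefore

$$O\Bigl(m^\gamma\sum_{h\ge0}(h+1)^22^{-(\beta-1)h}\bigl(h+\log(2n/m)\bigr)\Bigr)=O(\Lambda(m)).\qquad□$$

**Theorem 3.** *Min-size $k$-clustering for instances $(X,F,d,\alpha)$ can be solved exactly and deterministically in time $(2n/k)^{O(k^{1-1/\beta})}$ and polynomial space. In particular, the time is both $n^{O(k^{1-1/\beta})}$ and $2^{O(n^{1-1/\beta})}$.*

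*Proof.* We show by induction on $j$ that $\mathrm{Cover}(Y,j)$ is optimal. Every family of finite cost that it considers is feasible. A reduced cover with at most $D$ balls is handled by the exhaustive search. For a larger one, consider the iteration given by Lemma 3, with $j_1$ and $j_2$ the numbers of balls strictly inside and outside the sphere. These balls cover $Y_1$ and $Y_2$, respectively. By induction, $T$ costs no more than the reduced cover.

For the running time, observe that for $1/j\le x\le1$,

$$\Lambda(xj)\le x^\gamma\bigl(1+\log(1/x)\bigr)\Lambda(j).\tag{4}$$

Hence $\Lambda(m)=O(\Lambda(j))$ for $1\le m\le j$. In particular $\log n=O(\Lambda(j))$, so polynomial factors are absorbed. By Lemma 4, a call with budget $j\ge1$ takes $2^{O(\Lambda(j))}$ steps, counting each recursive call as one step. Budgets at depth $h$ are at most $\theta^hk$. By (4), the logarithm of the total time is

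$$O\Bigl(\Lambda(k)\sum_{h\ge0}\theta^{\gamma h}(1+h)\Bigr)=O(\Lambda(k)).$$

Finally, $\Lambda(k)=O(\Lambda(n))=O(n^\gamma)$. □

## 4 The Structure Lemmas

In this section an *optimal cover* is an optimal solution of any subproblem $(Y,j)$. Our exchanges never open a new center. They therefore respect the bound $j$ and never increase the fixed costs.

Merging two balls bounds the overlap among balls of similar size. For $\alpha>1$ this argument fails across scales, since enlarging a huge ball is expensive. We use three balls instead. If two large balls approach a region from almost the same direction, the larger one covers most of the other. A third, smaller ball can then be enlarged to cover the remainder.

**Lemma 5 (Structure Lemma).** *For any $\ell>0$, a ball of radius $\ell$ meets at most $(2000\alpha)^d$ balls of an optimal cover that have radius at least $\ell$.*

*Proof.* We begin with the merging argument of [11]. Let two balls of the cover have radii $0<r\le r'$ and centers at distance $\delta$. Giving the second the radius $\max\{r',r+\delta\}$ makes the first unnecessary. Optimality implies $(r+\delta)^\alpha\ge2r^\alpha$, and so $\delta\ge r/(2\alpha)$. Comparing volumes gives the following fact.

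$(*)$ At most $(4\alpha x+1)^d$ balls of radius at least $t$ have their centers in a ball of radius $xt$.

Now let $\mathcal L$ be the family to be counted, and let $B_0$ be a smallest member. Choose coordinates so that $B_0=B(0,1)$; then $\ell\le1$. Every other member $B(c,r)$ satisfies

$$r-1<|c|\le r+3.\tag{5}$$

The first inequality holds because $B_0$ is not contained in $B(c,r)$. The second holds because both balls meet a ball of radius $\ell$. By $(*)$, at most $(641\alpha)^d$ members have $|c|<160$.

Partition the unit sphere into at most $65^d$ sets of diameter at most $1/16$. Group the members with $|c|\ge160$ according to the set that contains $u=c/|c|$. For such a member,

$$x\in B(c,r)\iff\langle x,u\rangle\ge\frac{|x|^2}{2|c|}+\frac{|c|^2-r^2}{2|c|},$$

and the last term lies in $[-2,3]$ by (5).

Suppose that one group contains $B=B(c,r)$ and $B'=B(c',r')$ with $|c'|\ge2|c|$. For $x\in B\setminus B'$, subtracting the two conditions gives

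$$\frac{|x|}{16}\ \ge\ \langle x,u-u'\rangle\ >\ \frac{|x|^2}{4|c|}-5.$$

If $|x|\ge|c|/2$, the right side is at least $|x|/8-5$. This forces $|x|<80\le|c|/2$, a contradiction. Therefore $B\setminus B'\subseteq B(0,|c|/2)$.

We can thus delete $B$ and enlarge $B_0$ to radius $|c|/2$. Since $|c|/2<|c|-3\le r$, the new cover is cheaper, contradicting optimality.

Hence in each group the values $|c|$ lie in an interval $[t,2t)$ with $t\ge160$, and the radii are at least $t/2$. By $(*)$, the group has at most $(17\alpha)^d$ members. Altogether, $|\mathcal L|\le(641\alpha)^d+(1105\alpha)^d\le(2000\alpha)^d$. □

In the notation of [11], Lemma 4 of that paper therefore holds for every $\alpha>1$, with $\xi=O(\alpha^2\lambda^4)$. The number of balls can be unbounded only if $\alpha$ is allowed to grow, and then it can be. Take any number of distinct unit vectors $u_i$ with fixed cost $\infty$, the points $2u_i$ with fixed cost 0, and $k=n$. For large $\alpha$, the optimal cover consists of all the balls $B(2u_i,1)$.

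**Lemma 6 (Multiscale Structure Lemma).** *For $0<w\le R$, a ball $B(o,R)$ meets $O((R/w)^\beta)$ balls of an optimal cover that have radius at least $w$.*

*Proof.* Cover $B(o,R)$ by $O((R/w)^d)$ balls of radius $w$ and apply Lemma 5 to each. This gives the bound $O((R/w)^d)$.

By Lemma 5, only $O(1)$ of the balls have radius at least $R$. The others lie in $B(o,3R)$, so enlarging any one of them to radius $6R$ covers them all. As in [4], optimality implies that their radii satisfy $\sum r^\alpha\le(6R)^\alpha$. Hence there are at most $(6R/w)^\alpha$ of them. □

## 5 Extensions and Open Problems

Suppose that centers may lie anywhere in $\mathbb R^d$ and there are no fixed costs; see [13] for recent work on this version. Every optimal ball is the smallest enclosing ball of at most $d+1$ input points. Add the centers of all such balls to $X$, and call $\mathrm{Cover}(Y,k)$ with $Y$ the original set. The time is again $n^{O(k^{1-1/\beta})}$.

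For $d\ge\alpha$, the exponent $1-1/\beta$ does not depend on the dimension. If we give up the geometry altogether, we lose exactly a logarithmic factor in the exponent.

**Theorem 4.** *In metric spaces of aspect ratio $n^{O(1)}$, min-size $k$-clustering can be solved exactly, with high probability, in time $2^{O(n^{1-1/\alpha}\log n)}$. For rational $\alpha$, time $2^{o(n^{1-1/\alpha}\log n)}$ is impossible unless ETH fails (randomized ETH, for randomized algorithms).*

*Proof.* For the algorithm we follow Section 3 with $\beta=\alpha$. Witnesses and the families $\mathcal B(P,Q)$ make sense in any metric.

Given a reduced cover with $m\ge2$ balls, let $B(o,R)$ be a smallest ball around one of its centers that contains more than $m/2$ centers. Consider the balls that meet $B(o,2R)$. The last exchange in Lemma 6 shows that $O((R/w)^\alpha)$ of them have radius in $[w,R]$. It also shows that $O(1)$ have radius in each range $[2^iR,2^{i+1}R)$, $i\ge0$. So class $i\ge1$ has $O(2^{\alpha i})$ members, and class 0 has $O(\log n)$.

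Every $n$-point metric has an efficiently samplable random partition into parts of diameter at most $R/2$ that splits any ball of radius $w$ with probability $O(w\log n/R)$ [7,12]. Choose $t$ uniformly in $[R,2R]$. Use this partition inside $B(o,t)$, and make the outside a single part. Each part contains at most $m/2$ centers, and only balls meeting $B(o,2R)$ can be split.

For $i\ge1$, let $Z_i$ consist of the points $p$ for which $B(p,2w_i)$ is split. It contains the center and the witness of every split ball of class $i$. Both expectations in Lemma 3 grow by a factor $O(\log n)$. So after multiplying each $\lambda_i$ by $\log n$, its bounds hold with probability at least $1/2$. The exponent in Lemma 4 grows by the same factor.

The algorithm samples $n$ partitions for each $(m,o,R)$ and guesses the split balls. It solves each part recursively for every budget up to $j/2$, and distributes the budget among the parts by dynamic programming. The time is $2^{O(\Lambda(k)\log n)}$. Optimality depends on at most $n$ calls at each of $O(\log n)$ depths, and each of them misses a good partition with probability at most $2^{-n}$.

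For the lower bound, vertex cover on connected $v$-vertex graphs of maximum degree 3 has no $2^{o(v)}$ algorithm under ETH [16,17]. Use such a graph as $H$ in Theorem 1, with the constants for $d=2$. Give each edge length $s$, attach each anchor by a pendant edge of length $\rho'$, and take the shortest path metric. The cases with $r<s/4$ are unchanged.

For $r\ge s/4$, a ball of radius $r+s$ contains at most

$$\min\{v,\,9\cdot2^{r/s}\}=O\bigl((r/s)^\alpha\,v/\log^\alpha v\bigr)$$

hubs, as one sees by comparing $r/s$ with $\frac12\log v$. So the conclusion of Lemma 1 holds with $s=\Theta((v/\log^\alpha v)^{1/(\alpha-1)})$. The aspect ratio is polynomial and $n=O((v/\log v)^{\alpha/(\alpha-1)})$. Hence $n^{1-1/\alpha}\log n=O(v)$. □

Two questions remain. Theorem 2 holds for zero fixed costs, but our proof of Theorem 1 forbids some centers. Does the bound $2^{\Omega(n^{1-1/\beta})}$ hold when all fixed costs are zero? Also, the constant in the exponent of Theorem 3 grows without bound as $\alpha$ approaches 1. It would be interesting to have one algorithm whose running time tends to the polynomial bound of [14].
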